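# Monotone growth of the off-diagonal singular values in cyclic reduction for noncrossing QBDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iterates of cyclic reduction can be harder to compress than their limit. We consider quasi-birth-death processes whose tridiagonal blocks satisfy an explicit noncrossing condition, which covers five-point walks and two-node Jackson networks. We prove that every singular value of every off-diagonal submatrix of the approximations to the solution $G$, and of the Schur complements which define them, is nondecreasing in the step. No spectral gap or symmetry is required. We deduce an exponential lower bound for uniformly elliptic five-point walks, and the exact envelope of the singular values for noncrossing Toeplitz blocks. Counterexamples show that monotonicity can fail without the noncrossing condition, and that even with it the property need not extend to the central block of the reduction.

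## 1 Introduction

Cyclic reduction (CR) is a standard method for computing the minimal nonnegative solution $G$ of $X=A_{-1}+A_0X+A_1X^2$, where the $m\times m$ matrices $A_i$ are the transition blocks of a quasi-birth-death process (QBD) [3]. Starting from $A_i^{(0)}=A_i$ and $\widehat A_0^{(0)}=A_0-I$, it forms

$$
\begin{aligned}
A_{\pm1}^{(h+1)}&=-A_{\pm1}^{(h)}S^{(h)}A_{\pm1}^{(h)},\qquad S^{(h)}=(A_0^{(h)}-I)^{-1},\\
A_0^{(h+1)}&=A_0^{(h)}-A_1^{(h)}S^{(h)}A_{-1}^{(h)}-A_{-1}^{(h)}S^{(h)}A_1^{(h)},\\
\widehat A_0^{(h+1)}&=\widehat A_0^{(h)}-A_1^{(h)}S^{(h)}A_{-1}^{(h)}.
\end{aligned}\tag{1}
$$

The matrices $G^{(h)}=-(\widehat A_0^{(h)})^{-1}A_{-1}$ converge to $G$.

When the blocks are tridiagonal, the exact off-diagonal ranks may double at each step. Bini, Massei and Robol [4] showed that the off-diagonal singular values nevertheless decay exponentially, at a rate governed by an annulus on which $I-z^{-1}A_{-1}-A_0-zA_1$ is invertible. They used this to run CR in hierarchical arithmetic. In [5] they refined the estimate by means of Zolotarev numbers and eigenvector condition numbers. Related upper bounds are known for Schur complements of constant coefficient elliptic problems [6], and for the corrections arising in a divide-and-conquer method [11].

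Figure 1 of [4] suggests something which these bounds do not address: the singular values appear to rise towards a limiting curve as $h$ grows. Is this a law? If so, the numerical rank of an iterate never exceeds that of its limit, however pessimistic the a priori bounds may be for the problem at hand. We have not found this question in the literature.

The answer depends on how the diagonal steps of the underlying walk cross each other. Consider the following conditions on nonnegative tridiagonal blocks:

- **(N1)** all principal minors of $A_1$ and of $A_{-1}$ are nonnegative;
- **(N2)** $(A_0)_{ij}^2\ge4(A_{-1})_{ij}(A_1)_{ij}$ whenever $|i-j|=1$.

They hold for five-point walks, where $A_{\pm1}$ are diagonal. They hold for walks which use only one of the two diagonal directions, such as two-node Jackson networks with one finite buffer. They also allow some genuine crossings, as in the compact nine-point Laplacian.

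Under (N1) and (N2), and provided that the process cannot be trapped in finitely many levels, we prove that

$$
\sigma_s\big(G^{(h)}[\mathcal I,\mathcal J]\big)\le\sigma_s\big(G^{(h+1)}[\mathcal I,\mathcal J]\big)\le\sigma_s\big(G[\mathcal I,\mathcal J]\big)
$$

for all $s$, all $h$ and all off-diagonal index sets $\mathcal I,\mathcal J$. The same holds for $\widehat A_0^{(h)}$. For these sequences this is the best possible bound uniform in $h$, for each individual problem. The singular values are also monotone under enlargement of the set of phases. This yields lower bounds on them, which the analyses above do not provide.

The constant in (N2) is optimal, and (N1) cannot be dropped. The block $A_0^{(h)}$, which is the one plotted in [4], is monotone under the additional assumption $A_1=A_{-1}$. For general noncrossing blocks it is not, and we prove a weaker comparison.

The proof relies on total positivity. Total nonnegativity of boundary matrices of planar networks is due to Colin de Verdière [7] and to Curtis, Morrow and their coauthors [8] in the reversible case, and to Ingerman and Fomin [9] in the directed case. We extend it to the nonplanar lattices allowed by (N1) and (N2). Comparing minors, as in [1], would control only the products $\sigma_1\cdots\sigma_s$. To reach individual singular values we use an idea of Melkman and Micchelli [12], namely interpolation at the zeros of a singular function.

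Section 2 expresses CR through walks on a strip, and Section 3 contains the technical lemmas. The main result and its consequences are proved in Section 4. Section 5 gives the counterexamples, and Section 6 some closing remarks.

## 2 Basic properties of cyclic reduction

We call nonnegative blocks $A_{-1},A_0,A_1$ *admissible* if their sum is stochastic or substochastic, and if the block tridiagonal matrix
$$T_n=\operatorname{trid}_n(-A_{-1},\,I-A_0,\,-A_1)$$
is nonsingular for every $n$. Then $\rho(I-T_n)<1$. This excludes only processes which can be trapped in finitely many levels, so null recurrence is allowed. Admissible tridiagonal blocks satisfying (N1) and (N2) are called *noncrossing*.

A state is a pair $(l,i)$ formed by a level and a phase. Let $K_n$ be the leading $m\times m$ block of $T_n^{-1}$, with $K_0=0$. Its entry $(i,j)$ is the total weight of the walks from $(1,i)$ to $(1,j)$ which stay in the levels $1,\dots,n$. Put

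$$
G_n=K_nA_{-1},\qquad R_n=A_1K_n,\qquad U_n(\theta)=\theta A_0+A_1K_nA_{-1}.
$$

As $n\to\infty$, the matrices $G_n$ increase to $G$, and $U_n(\theta)$ to $U(\theta)=\theta A_0+A_1G$. A tilde denotes the same objects with $A_1$ and $A_{-1}$ exchanged.

After $h$ steps, CR has eliminated the levels which are not multiples of $N=2^h$, see [3]. Hence

$$
\widehat A_0^{(h)}=U_{N-1}(1)-I=-K_N^{-1},\qquad G^{(h)}=G_N,\qquad
A_0^{(h)}=U_{N-1}(\tfrac12)+\widetilde U_{N-1}(\tfrac12).\tag{2}
$$

A pair $(\mathcal I,\mathcal J)$ of sets of phases is *off-diagonal* if $\min\mathcal I>\max\mathcal J$ or $\min\mathcal J>\max\mathcal I$. In the submatrix $X[\mathcal I,\mathcal J]$ we always list each set by increasing distance from the other one. This reversal of rows or columns does not affect the singular values $\sigma_1\ge\sigma_2\ge\cdots$.

## 3 Singular values and minors of totally nonnegative matrices

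A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if they are all positive. For a real vector $x$, let $S^-(x)$ be its number of sign changes when zeros are discarded. Let $S^+(x)$ be the largest number obtainable by assigning signs to the zeros. We use the following classical facts [1, 10, 13].

**Property 3.1.**

1. Every TN matrix is a limit of TP matrices.
2. If $\begin{bmatrix}C&u\\v^T&\gamma\end{bmatrix}$ is square and TN, with $\gamma$ a scalar, then its determinant is at most $\gamma\det C$.
3. If $C$ is TP and $Cy\ne0$, then $S^+(Cy)\le S^-(y)$.
4. A square TP matrix has simple positive eigenvalues. An eigenvector $y$ for the $(r+1)$-st largest one satisfies $S^-(y)=S^+(y)=r$.

### 3.1 Some lemmas on Schur complements

For $\xi\in[1,q]$, let $e(\xi)\in\mathbb R^q$ be the vector such that $e(\xi)^Tx$ is the value at $\xi$ of the piecewise linear interpolant of $x_1,\dots,x_q$. A *sampling matrix* is a matrix $P=[e(\xi_1),\dots,e(\xi_r)]$ with $\xi_1\le\dots\le\xi_r$. It has at most two nonzero entries in each column. It is TN, because it is obtained from the identity by inserting convex combinations of adjacent columns and deleting columns.

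Let $P,Q$ be sampling matrices with $r$ columns and with nodes $\xi_k,\zeta_k$, respectively. If $P^TCQ$ is nonsingular, define
$$E(C)=C-CQ(P^TCQ)^{-1}P^TC.$$
This is the error of a cross approximation of rank $r$, so $\sigma_{r+1}(C)\le\|E(C)\|_2$. For $r=0$ we put $E(C)=C$.

**Lemma 3.2.** *Let $\varepsilon_i=(-1)^{\#\{k:\,\xi_k>i\}}$ and $\delta_j=(-1)^{\#\{k:\,\zeta_k>j\}}$. If $C$ is TN, then $\varepsilon_i\delta_jE(C)_{ij}\ge0$. In particular, $E(C)$ and its entrywise absolute value $|E(C)|$ have the same 2-norm.*

*Proof.* We have $\det(P^TCQ)>0$ and
$$E(C)_{ij}\det(P^TCQ)=\det\big([P,e_i]^TC\,[Q,e_j]\big).$$
Sorting the nodes on the right multiplies the determinant by $\varepsilon_i\delta_j$ and turns the matrix into a product of three TN matrices. ∎

The next lemma is a matrix form of the construction in [12]; see [14] for related results in other norms. We include its proof.

**Lemma 3.3.** *Let $C$ be a $q\times p$ TP matrix and let $0\le r<\min(p,q)$. There are sampling matrices $P,Q$ of full column rank $r$ such that $\|E(C)\|_2=\sigma_{r+1}(C)$.*

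*Proof.* We may assume $p\le q$, so that $C^TC$ is TP. Let $Cy=\sigma x$ and $C^Tx=\sigma y$, where $\sigma=\sigma_{r+1}(C)$ and $x,y\neq0$. By Property 3.1 we have $S^\pm(y)=r$ and
$$r=S^+(y)\le S^-(x)\le S^+(x)\le S^-(y)=r.$$
Thus the interpolants of $x$ and $y$ each have exactly $r$ zeros, and they change sign at each of them. Take these zeros as the nodes of $P$ and $Q$.

The nodes of $P$ have distinct integer parts, so $P$ has full column rank. The same holds for $Q$. The Cauchy–Binet formula then gives $\det(P^TCQ)>0$.

Write $E=E(C)$. Since $P^Tx=0$ and $Q^Ty=0$, we have $Ey=\sigma x$ and $E^Tx=\sigma y$. Up to global signs, $x_i=\varepsilon_i|x_i|$ and $y_j=\delta_j|y_j|$. By Lemma 3.2,
$$|E|\,|y|=\sigma|x|,\qquad |E|^T|x|=\sigma|y|.$$
If $y_j=0$, then $j$ is a node and the $j$-th column of $E$ vanishes. After these columns are removed, $|y|$ is a positive eigenvector of the nonnegative matrix $|E|^T|E|$. Its eigenvalue $\sigma^2$ is therefore the spectral radius. ∎

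For TN matrices $C',C$ of equal size, write $C'\preceq C$ if both of the following hold:

- **(a)** $\sigma_s(C')\le\sigma_s(C)$ for all $s$;
- **(b)** for all sampling matrices $P,Q$ such that $P^TC'Q$ is nonsingular, we have $\det(P^TC'Q)\le\det(P^TCQ)$ and, entrywise, $|E(C')|\le|E(C)|$.

This relation is transitive, and it is preserved when we pass to a limit in $C$. By Lemma 3.2, property (b) implies $\|E(C')\|_2\le\|E(C)\|_2$.

**Lemma 3.4.** *Let $M=\begin{bmatrix}C&u\\v^T&\gamma\end{bmatrix}$ be TN, with $\gamma$ a positive scalar. Then $C'=C-uv^T/\gamma$ is TN and $C'\preceq C$.*

*Proof.* Each minor of $C'$ is a minor of $M$ divided by $\gamma$, so $C'$ is TN.

We prove (b) first. The matrix $\begin{bmatrix}P^TCQ&P^Tu\\v^TQ&\gamma\end{bmatrix}$ is TN and has determinant $\gamma\det(P^TC'Q)>0$. Part 2 of Property 3.1 gives the inequality between the determinants.

Now sample $M$ at the same nodes. We obtain
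$$E(M)=\begin{bmatrix}E(C)&\hat u\\\hat v^T&\hat\gamma\end{bmatrix},\qquad \hat\gamma=\gamma\,\frac{\det(P^TC'Q)}{\det(P^TCQ)}>0.$$
Eliminate the first two diagonal blocks of
$$\begin{bmatrix}P^TCQ&P^Tu&P^TC\\v^TQ&\gamma&v^T\\CQ&u&C\end{bmatrix}$$
in the two possible orders. Comparing the results gives
$$E(C')=E(C)-\hat u\hat v^T/\hat\gamma.$$
The last row and column of $M$ come after all the nodes. Hence Lemma 3.2, applied to $M$, gives $\varepsilon_i\hat u_i\ge0$ and $\delta_j\hat v_j\ge0$. Applying the same lemma to $C'$, we get
$$0\le\varepsilon_i\delta_jE(C')_{ij}\le\varepsilon_i\delta_jE(C)_{ij},$$
which proves (b).

For (a) we may assume, by density and continuity, that $M$ is TP. Then $C$ and $C'$ are TP. Choose $P,Q$ by applying Lemma 3.3 to $C$. The matrix $P^TC'Q$ is nonsingular by the Cauchy–Binet formula, so
$$\sigma_{r+1}(C')\le\|E(C')\|_2\le\|E(C)\|_2=\sigma_{r+1}(C).\qquad∎$$

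### 3.2 A lemma on lattice networks

A *network* has as vertices the lattice points of a rectangle. Each vertex has a loop. Each unit square $B$ of the rectangle owns twelve straight arcs, one for each ordered pair $(x,y)$ of distinct corners, with weight $w_B(x,y)$. A side shared by two squares thus carries separate arcs for each of them. All weights are nonnegative.

Let $W(x,y)$ be the total weight of the arcs from $x$ to $y$. We assume $\rho(W)<1$ and put $\Gamma=(I-W)^{-1}$.

Two arcs $x\to y$ and $x'\to y'$ of $B$ are *parallel* if they run along opposite sides in the same direction. Exchanging their heads gives the *crossing* arcs $x\to y'$ and $x'\to y$. We consider networks in which every parallel pair satisfies

$$w_B(x,y')\,w_B(x',y)\le w_B(x,y)\,w_B(x',y').\tag{3}$$

Condition (3) is preserved if all arcs entering a vertex, or all arcs leaving it, are given weight zero.

**Lemma 3.5.** *Assume (3). Let $a_1,\dots,a_r,b_r,\dots,b_1$ be distinct vertices which occur in this cyclic order on the boundary of the rectangle. Then $\det\big(\Gamma(a_i,b_j)\big)\ge0$. The inequality is strict if all diagonal arcs have weight zero and there are vertex-disjoint paths of positive weight from $a_i$ to $b_i$, $i=1,\dots,r$.*

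*Proof.* A *configuration* $F$ is a vertex-disjoint union of simple paths from $a_i$ to $b_{\pi(i)}$, for some permutation $\pi$, and of any number $c$ of simple cycles, loops included. Let $w(F)$ be the product of its arc weights, and let $\operatorname{sgn}F=(-1)^c\operatorname{sgn}\pi$. Jacobi's identity for the minors of an inverse, followed by the permutation expansion, gives the standard formula

$$\det(I-W)\,\det\big(\Gamma(a_i,b_j)\big)=\sum_F\operatorname{sgn}F\;w(F).\tag{4}$$

If we add fictitious arcs $b_i\to a_i$, then $F$ becomes a union of $c'$ cycles and $\operatorname{sgn}F=(-1)^{r+c'}$. Exchanging the heads of two arcs changes $c'$ by one, so it reverses the sign.

For each square $B$ define $\chi_B(F)\in[0,1]$ as follows.

- If $F$ contains exactly two arcs of $B$ and they cross, put $\chi_B(F)=0$.
- If $F$ contains exactly two arcs of $B$ and they are parallel, put $\chi_B(F)=1-\kappa$. Here $\kappa$ is the left side of (3) divided by the right side, with $0/0=0$.
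- Otherwise put $\chi_B(F)=1$.

Exchanging heads pairs the configurations of the first two kinds and changes no arc owned by another square. Hence the factor $\chi_B$ can be inserted in (4) without changing the sum, even when factors of other squares are already present. Insert it for every $B$.

Suppose that two distinct paths of $F$ cross in $B$. A third arc of $B$ in $F$ would go from the head of one of the crossing arcs to the tail of one of them. It would then close a cycle or join the two paths, which is impossible. Thus $\chi_B(F)=0$. In every surviving term the paths are therefore disjoint as plane sets, and the cyclic order of their ends forces $\pi=\mathrm{id}$.

Fix the union $\mathcal P$ of these paths, and let $V$ be the set of the remaining vertices. We sum over all systems of disjoint cycles in $V$. There are three kinds of squares.

- If $B$ owns no arc of $\mathcal P$, the same pairing, now among cycle systems, removes the factor $\chi_B$.
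- If $B$ owns at least two arcs of $\mathcal P$, at most one of its corners is in $V$. Then $\chi_B$ depends only on $\mathcal P$.
- If $B$ owns exactly one arc of $\mathcal P$, at most two of its corners are in $V$, so at most one cycle uses arcs of $B$. That cycle determines $\chi_B$, and $\chi_B=1$ if there is no such cycle.

The contribution of $\mathcal P$ is therefore $w(\mathcal P)\prod_B\chi_B(\mathcal P)$ times
$$Z_t(V)=\sum_{\text{cycle systems in }V}\ \prod_{\text{cycles }\omega}\big(-t_\omega w(\omega)\big),$$
for certain numbers $t_\omega\in[0,1]$.

We claim that $Z_t(V)>0$ for all $V$ and all such $t$. The argument is the usual one for lattice gases [15]. We have $Z_t(\emptyset)=1$, and by induction on $|V|$,
$$\partial Z_t(V)/\partial t_\omega=-w(\omega)\,Z_t(V\setminus\omega)\le0.$$
Raising all the $t_\omega$ to $1$ gives $Z_t(V)\ge\det(I-W[V,V])$, which is positive since $\rho(W)<1$.

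All the contributions are thus nonnegative, and $\det(I-W)>0$. Under the additional hypotheses every $\kappa$ is zero, so the given paths contribute a positive amount. ∎

## 4 Monotonicity of the singular values

We now come to the main result.

**Theorem 4.1.** *Let the blocks be noncrossing and let $(\mathcal I,\mathcal J)$ be off-diagonal. Let $X_n$ be one of the sequences $K_n$, $G_n$, $R_n$, or $U_n(\theta)$ with $\theta\ge\frac12$. Let $X'_n$ be the same sequence for the principal submatrices of the blocks on an interval of phases containing $\mathcal I\cup\mathcal J$, possibly the whole of $\{1,\dots,m\}$. Then $X_n[\mathcal I,\mathcal J]$ is TN, and*
$$X'_{n'}[\mathcal I,\mathcal J]\preceq X_n[\mathcal I,\mathcal J]\qquad\text{for } n'\le n.$$

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. Reversing the phases if necessary, choose $p$ with $\max\mathcal J\le p<\min\mathcal I$. We first realize the transitions on $\{0,\dots,n\}\times\{1,\dots,m\}$ as a network satisfying (3).

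Loops and diagonal arcs receive their transition probabilities. Each horizontal probability is split equally between the two adjacent squares. By (N2), inequality (3) holds for the horizontal pairs.

For the upward arcs, consider the symmetric tridiagonal matrix with the same diagonal as $A_1$ and with off-diagonal entries $\sqrt{(A_1)_{i,i+1}(A_1)_{i+1,i}}$. It has the same principal minors as $A_1$, so by (N1) it is positive semidefinite. It can therefore be written as $LL^T$ with $L$ lower bidiagonal, taking a limit of Cholesky factors if it is singular. Thus
$$(A_1)_{ii}=L_{ii}^2+L_{i,i-1}^2,\qquad (A_1)_{i,i+1}(A_1)_{i+1,i}=L_{ii}^2L_{i+1,i}^2.$$
A square between the phases $i$ and $i+1$ receives the upward weight $L_{ii}^2$ at phase $i$ and $L_{i+1,i}^2$ at phase $i+1$. This gives (3) for the upward pair. The downward arcs are treated in the same way.

On the boundary of the rectangle, any unassigned weight goes to the only adjacent square. The exception is level $0$, where the horizontal arcs receive the entries of $\theta A_0$. Since $\theta\ge\frac12$, inequality (3) remains true.

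Call $(0,i)$ a *source* if $i>p$ and a *sink* if $i\le p$. Give weight zero to all arcs entering a source or leaving a sink. Then
$$\Gamma\big((0,i),(0,j)\big)=U_n(\theta)_{ij}\qquad\text{for } j\le p<i.$$

To obtain $G_n$ instead, replace all arcs leaving the sources by vertical arcs $(0,i)\to(1,i)$ of weight $1$. In a bottom square, every crossing pair containing an upward arc now has weight zero, and the inequality for the downward pair is unchanged. So (3) still holds. To obtain $R_n$, replace in the same way all arcs entering the sinks by vertical arcs of weight $1$. To obtain $K_n$, make both changes.

In every case no cycle of positive weight meets level $0$, so $\rho(W)<1$ by admissibility. Lemma 3.5 shows that $C=X_n[\mathcal I,\mathcal J]$ is TN.

Now let $x$ be a boundary vertex of positive level. Delete it, by giving weight zero to all its arcs. The walks from $a$ to $b$ which visit $x$ have total weight $\Gamma(a,x)\Gamma(x,b)/\Gamma(x,x)$. Hence $C$ is replaced by $C'=C-uv^T/\gamma$, where
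$$M=\begin{bmatrix}C&u\\v^T&\gamma\end{bmatrix}$$
is the submatrix of $\Gamma$ obtained by appending $x$ to both the row list and the column list of $C$. Note that $\gamma\ge1$.

Along the boundary, $x$ lies between the last source and the last sink of these lists. By Lemma 3.5, the minors of $M$ which use at most one of the last row and the last column are nonnegative. Each remaining minor is $\gamma$ times a minor of $C'$, and it is nonnegative by Lemma 3.5 applied after the deletion. So $M$ is TN, and Lemma 3.4 gives $C'\preceq C$.

The deletion preserves (3), so the argument can be repeated. Deleting the vertices of level $n$ one at a time replaces $X_n$ by $X_{n-1}$. Deleting the vertices of positive level in an extreme phase outside $\mathcal I\cup\mathcal J$ removes that phase from the blocks, which remain noncrossing. Induction and transitivity complete the proof. ∎

### 4.1 The singular values in $G^{(h)}$ and $\widehat A_0^{(h)}$

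Combining Theorem 4.1 with (2) answers the question of the introduction.

**Corollary 4.2.** *For noncrossing blocks, every singular value of every off-diagonal submatrix of $G^{(h)}$, $\widehat A_0^{(h)}$ and $(\widehat A_0^{(h)})^{-1}$ is nondecreasing in $h$. In particular, for off-diagonal $(\mathcal I,\mathcal J)$,*
$$\sup_h\sigma_s\big(G^{(h)}[\mathcal I,\mathcal J]\big)=\sigma_s\big(G[\mathcal I,\mathcal J]\big),\qquad
\sup_h\sigma_s\big(\widehat A_0^{(h)}[\mathcal I,\mathcal J]\big)=\sigma_s\big(U(1)[\mathcal I,\mathcal J]\big).$$

Thus, for any fixed absolute threshold, no off-diagonal block of $G^{(h)}$ has a larger numerical rank than the same block of $G$.

**Remark 4.3.** The method of [11] recursively solves the equations whose coefficients are diagonal blocks of the $A_i$. For noncrossing blocks, Theorem 4.1 shows that the off-diagonal singular values of the minimal nonnegative solutions of all these subproblems are bounded by the corresponding ones of $G$.

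### 4.2 The singular values in $A_i^{(h)}$

**Corollary 4.4.** *For noncrossing blocks and off-diagonal $(\mathcal I,\mathcal J)$,*
$$\sigma_{2s-1}\big(A_0^{(h)}[\mathcal I,\mathcal J]\big)\le\sigma_s\big(U(\tfrac12)[\mathcal I,\mathcal J]\big)+\sigma_s\big(\widetilde U(\tfrac12)[\mathcal I,\mathcal J]\big).$$
*If in addition $A_1=A_{-1}$, then $\sigma_s(A_0^{(h)}[\mathcal I,\mathcal J])$ is nondecreasing in $h$, and*
$$\sigma_{2s-1}\big(A_{\pm1}^{(h)}[\mathcal I,\mathcal J]\big)\le2\,\sigma_s\big(U(1)[\mathcal I,\mathcal J]\big)\qquad\text{for } h\ge1.$$

*Proof.* The first bound follows from (2), Theorem 4.1 and Weyl's inequality $\sigma_{2s-1}(X+Y)\le\sigma_s(X)+\sigma_s(Y)$. If $A_1=A_{-1}$, then $A_0^{(h)}=2U_{N-1}(\frac12)$, and (1) gives $A_{\pm1}^{(h)}=\widehat A_0^{(h)}-\widehat A_0^{(h-1)}$. The other two claims follow in the same way. ∎

The last bound needs some additional assumption. If $A_{-1}=Z$ is the lower shift and $A_0=A_1=0$, then $G=Z$ has off-diagonal rank one, whereas $A_{-1}^{(h)}=Z^{2^h}$.

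### 4.3 The five-point case

Theorem 4.1 lets us estimate $\sigma_s$ from below by looking only at a box of $s$ levels and $2s$ phases. For uniformly elliptic five-point walks, this shows that the decay is never faster than exponential.

**Theorem 4.5.** *Let the blocks be admissible, with $A_0$ tridiagonal and $A_{\pm1}$ diagonal. Assume that all the entries $(A_{\pm1})_{ii}$ and $(A_0)_{i,i-1}$ are at least $\eta>0$. Let $C^{(h)}$ be the submatrix of $\widehat A_0^{(h)}$ with rows $i>p$ and columns $j\le p$. Then $C^{(h)}$ has rank $\min(p,m-p,2^h)$, and*
$$\sigma_s(C^{(h)})\ge s^{-1/2}(\eta/2)^{4s-3}\qquad\text{for }1\le s\le\min(p,m-p,2^h).$$
*If $A_1=A_{-1}$, the same holds for $A_0^{(h)}$.*

*Proof.* Classifying walks by the level of their first step from phase $p+1$ to phase $p$ shows that the rank is at most $2^h$.

Renumber the phases so that $p=0$, and let $\theta\in\{\frac12,1\}$. Let $C$ be the lower left $s\times s$ block of $U'_{s-1}(\theta)$, formed on the phases $1-s,\dots,s$. By (2) and Theorem 4.1, it suffices to prove

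$$\|y\|_\infty\le\theta^{-1}(2/\eta)^{4s-3}\|Cy\|_\infty\qquad\text{for all }y.\tag{5}$$

Take the corresponding network from the proof of Theorem 4.1. Put $u=y$ on the sinks and $u=0$ on the sources, and extend $u$ to the positive levels by requiring $u=Wu$ there. Then, at each vertex $v$ other than a sink,

$$\sum_{v'}W(v,v')u(v')=\begin{cases}(Cy)_v&\text{if $v$ is a source,}\\ u(v)&\text{otherwise.}\end{cases}\tag{6}$$

We solve these equations by marching up, then left, then down. Assign to the vertex $(l,i)$ the time
$$\tau(l,i)=\begin{cases}l&\text{if } i\ge l+1,\\ 2s-1-i&\text{if } |i|\le l,\\ 4s-3-l&\text{if } i\le-l-1.\end{cases}$$
The times in the three regions lie in $[0,s-1]$, $[s,3s-2]$ and $[3s-1,4s-3]$, respectively. Each vertex $v=(l,i)$ other than a sink has a successor $v^+$, defined as follows.

- If $i\ge l+2$, then $v^+=(l+1,i)$, with time $l+1$. The vertex $v$ and its other neighbours have time at most $l$.
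- If $1-l\le i\le l+1$, then $v^+=(l,i-1)$, with time $2s-i$. The vertex $v$ and its other neighbours lie in the first two regions and have phase at least $i$. So their time is at most $2s-1-i$.
- If $i\le-l$ and $l\ge1$, then $v^+=(l-1,i)$ lies in the third region and has time $4s-2-l$. The vertex $v$ and its other neighbours have level at least $l$, so their time is smaller.

Every vertex other than a source is a successor. Moreover $W(v,v^+)\ge\eta$, except for the single arc $(0,1)\to(0,0)$, whose weight is at least $\theta\eta$.

Let $\nu_t$ be the maximum of $\|Cy\|_\infty$ and of the values $|u(v)|$ with $\tau(v)\le t$. Then $\nu_0=\|Cy\|_\infty$. The row sums of $W$ are at most $1$, so solving (6) for $u(v^+)$ gives $\nu_t\le(2/\eta)\nu_{t-1}$, with an extra factor $\theta^{-1}$ for one value of $t$. This proves (5). ∎

Part (b) of the relation $\preceq$ has a further consequence. One choice of at most $2r$ rows and $2r$ columns serves for all the steps with $2^h\ge r$, and its error never exceeds that of the truncated SVD of the limit.

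**Theorem 4.6.** *Let the blocks be admissible, with $A_0$ tridiagonal and irreducible and with $A_{\pm1}$ diagonal and nonsingular. Let $(\mathcal I,\mathcal J)$ be off-diagonal and $r<\min(|\mathcal I|,|\mathcal J|)$. There are sampling matrices $P,Q$ with $r$ columns, independent of $h$, such that*
$$\big\|E\big(G^{(h)}[\mathcal I,\mathcal J]\big)\big\|_2\le\sigma_{r+1}\big(G[\mathcal I,\mathcal J]\big)\qquad\text{whenever }2^h\ge r.$$

*Proof.* Given $k\le n$ sources and $k$ sinks, join the $j$-th source to the $j$-th sink by going up to level $j$, across, and down. These paths are disjoint and have positive weight. By Lemma 3.5, all minors of $G_n[\mathcal I,\mathcal J]$ of order at most $n$ are positive.

By Theorem 4.1, with integer nodes in (b), these minors are nondecreasing in $n$. So $G[\mathcal I,\mathcal J]$ is TP, and we can choose $P,Q$ for it by Lemma 3.3. For $n\ge r$ the matrix $P^TG_n[\mathcal I,\mathcal J]Q$ is nonsingular by the Cauchy–Binet formula. The claim follows from $G_n[\mathcal I,\mathcal J]\preceq G[\mathcal I,\mathcal J]$. ∎

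### 4.4 The Toeplitz case

Consider a homogeneous walk on $\mathbb Z^2$ which changes the level by $l$ and the phase by $j$ with probability $a_{lj}$, where $l,j\in\{-1,0,1\}$. Assume $\sum a_{lj}\le1$, $a_{00}<1$, and

$$a_{l0}^2\ge4a_{l,-1}a_{l,1}\quad(l=\pm1),\qquad a_{0j}^2\ge4a_{-1,j}a_{1,j}\quad(j=\pm1).\tag{7}$$

The Toeplitz blocks $(A_l)_{i,i+j}=a_{lj}$ describe this walk killed outside the phases $1,\dots,m$. They are noncrossing for every $m$, because the symmetrized versions of $A_{\pm1}$ are diagonally dominant.

Let $g_k$ be the probability that the walk on $\mathbb Z^2$ started at $(1,0)$ first reaches level $0$ at phase $-k$. The Hankel operator $H=(g_{i+j-1})_{i,j\ge1}$ on $\ell^2$ is compact and has norm at most $1$, since $\sum g_k\le1$.

**Theorem 4.7.** *For these Toeplitz blocks, under (7), and for every $s$,*
$$\sup\,\sigma_s\big(G^{(h)}[\mathcal I,\mathcal J]\big)=\sigma_s(H),$$
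*where the supremum is taken over all $m$, all $h$ and all pairs with $\min\mathcal I>\max\mathcal J$. Moreover, for each $m\geq2$, these singular values are at most $c_1e^{-c_2s/\log m}$, with absolute constants $c_1,c_2>0$.*

*Proof.* Fix a cut $p$, and take the rows $p+1,\dots,p+k$ and the columns $p,\dots,p-k+1$. Let $h\to\infty$ and let the interval of phases increase to $\mathbb Z$. Every first passage path is eventually counted, so this submatrix of $G^{(h)}$ converges to the leading $k\times k$ section $H_k$ of $H$. By compactness $\sigma_s(H_k)\to\sigma_s(H)$, so the supremum is at least $\sigma_s(H)$.

Conversely, start from blocks of size $m$ and from any lower off-diagonal pair. By Theorem 4.1, the singular values do not decrease in the same limiting process. The limit is a submatrix of $H_m$, so
$$\sigma_s\big(G^{(h)}[\mathcal I,\mathcal J]\big)\le\sigma_s(H_m)\le\sigma_s(H).$$

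Finally, $H_m$ is symmetric and is a limit of TN matrices, so it is positive semidefinite. Beckermann and Townsend [2] proved that every real positive definite $m\times m$ Hankel matrix $Y$ satisfies $\sigma_s(Y)\le c_1e^{-c_2s/\log m}\|Y\|_2$, with absolute constants. This extends to $H_m$ by adding a vanishing multiple of the Hilbert matrix. ∎

Unlike the estimates of [4, 5], the last bound involves neither an annulus nor a condition number.

## 5 Some counterexamples

In the following examples all unlisted transitions have probability zero. The blocks are substochastic and the state graphs have no cycles, so the blocks are admissible.

**Example 5.1 (the threshold in (N2) is sharp).** Take any $c_{-1},c_0,c_1\ge0$ with sum at most $1$ and $c_0^2<4c_{-1}c_1$. Put $\alpha=c_1$, $\beta=c_{-1}$, and $c_j=0$ for $|j|>1$. Choose $d\ge2$ so that
$$c_0<2\sqrt{\alpha\beta}\,\cos\frac{\pi}{d+1}.$$
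Let $m=2d$, $r_k=d+k$ and $\ell_k=d+1-k$. The transitions are as follows.

- The steps $r_k\to r_{k-1}$ for $k\ge2$ have probability $\alpha$, and $r_d\to r_d$ has a small probability $\varrho>0$. They all raise the level.
- The step $r_1\to\ell_1$ changes the level by $j$ with probability $c_j$.
- The steps $\ell_k\to\ell_{k+1}$ for $k<d$ have probability $\beta$, and $\ell_d\to\ell_d$ has probability $\varrho$. They all lower the level.

Then (N1) holds, and (N2) fails only at the entry $(r_1,\ell_1)$. Each walk crosses the cut once. For $n\ge d-1$, the lower left block of $U_n(1)$ is therefore $J+t_ne_de_d^T$, where
$$J_{kl}=\alpha^{k-1}c_{l-k}\,\beta^{l-1},\qquad t_n=(\alpha\beta)^{d-1}\Big(\sum_{a,b=0}^{n-d+1}\varrho^{a+b}c_{b-a}-c_0\Big).$$
The sequence $t_n$ is strictly increasing, and it is $O(\varrho)$ uniformly in $n$.

The matrix $J$ is symmetric and diagonally congruent to $\operatorname{trid}_d(\sqrt{\alpha\beta},c_0,\sqrt{\alpha\beta})$, so it has a negative eigenvalue. The eigenvalues of the irreducible Jacobi matrix $J+te_de_d^T$ are simple and strictly increasing in $t$. For small $t>0$, the modulus of the negative eigenvalue thus decreases, and it keeps a fixed position among the singular values. Indeed, a positive eigenvalue with the same initial modulus moves the other way.

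For small $\varrho$, one off-diagonal singular value of $\widehat A_0^{(h)}$ therefore decreases strictly at every step with $2^h\ge d$.

**Example 5.2 ((N1) cannot be dropped).** Let $m=4$, $a=19/20$ and $c=1/20$. Put
$$(A_1)_{34}=(A_1)_{43}=a,\qquad (A_0)_{32}=c,\qquad (A_{-1})_{21}=1,\qquad (A_{-1})_{11}=\frac1{2a}.$$
Condition (N2) holds. With rows $3,4$ and columns $2,1$, the submatrices of $\widehat A_0^{(1)}$ and $\widehat A_0^{(2)}$ are
$$c\begin{bmatrix}1&0\\0&a\end{bmatrix}\qquad\text{and}\qquad c\begin{bmatrix}1&a/2\\0&5a/4\end{bmatrix}.$$
The first has $\sigma_2=ca$. For the second, dividing the determinant by the norm of the last column gives $\sigma_2\le5c/\sqrt{29}<ca$.

**Example 5.3 (the block $A_0^{(h)}$).** Let $m=4$, and give the value $1/4$ to the entries
$$(A_1)_{43},\quad(A_1)_{33},\quad(A_1)_{22},\quad(A_0)_{32},\quad(A_{-1})_{44},\quad(A_{-1})_{21}.$$
These blocks are noncrossing. For $h\ge1$, the submatrix of $A_0^{(h)}$ with rows $3,4$ and columns $2,1$ is
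$$\begin{bmatrix}1/4&1/64\\y_h&1/64\end{bmatrix}.$$
Here $y_h<1/4$ is the weight of the downward excursions from $(0,4)$ to $(0,2)$ of depth less than $2^h$. It is strictly increasing in $h$. The determinant is thus positive and strictly decreasing, while $\sigma_1$ is nondecreasing. Hence $\sigma_2$ decreases strictly.

**Example 5.4 (pentadiagonal blocks).** Here the drop in rank can be arbitrarily large. Let $d=2^h\ge2$, and list $8d+1$ phases in decreasing order as
$$r_d,\dots,r_1,\quad x_0,y_0,\dots,x_{3d-1},y_{3d-1},\quad \ell_1,\dots,\ell_{d+1}.$$
The following steps have probability $1$:

- $r_k\to r_{k-1}$, which raises the level;
- $\ell_k\to\ell_{k+1}$, which lowers it;
- $x_j\to x_{j+1}$ and $x_{3d-1}\to\ell_1$, which preserve it.

The step $y_j\to y_{j+1}$ raises the level for $j<d$ and lowers it for $j\ge d$. The steps $r_1\to x_0$, $r_1\to y_0$, and $y_j\to x_j$ for $0<|2d-j|<d$, preserve the level. Choose the probabilities of these remaining steps so that the $2d-1$ routes from $r_1$ to $\ell_1$ are equally likely.

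These routes realize each level change in $\{1-d,\dots,d-1\}$ exactly once. All but the direct route first climb $d$ levels, so they are excluded from $G_d$. Consider the submatrix with rows $r_1,\dots,r_d$ and columns $\ell_2,\dots,\ell_{d+1}$. In $G^{(h)}$ it equals $I_d/(2d-1)$. In $G^{(h+1)}$ and in $G$ all its entries equal $1/(2d-1)$, so it has rank one.

## 6 Conclusions

For noncrossing tridiagonal QBDs, the off-diagonal singular values of $G^{(h)}$ and $\widehat A_0^{(h)}$ increase to those of their limits. Any estimate for a limit therefore holds for all the corresponding iterates, with no loss. Conversely, any early iterate or any restriction to fewer phases gives a rigorous lower bound for the limit. The examples show that this is a consequence of the noncrossing structure, and that nonnegativity and bandedness alone do not imply it.

Our results concern the exact iterates. We have not determined how much of the monotonicity survives truncation at every step, nor whether a weaker comparison with the limit holds for all tridiagonal blocks.

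## References

[1] T. Ando. Totally positive matrices. *Linear Algebra Appl.* 90, 1987.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[3] D. A. Bini, G. Latouche and B. Meini. *Numerical Methods for Structured Markov Chains*. Oxford University Press, 2005.

[4] D. A. Bini, S. Massei and L. Robol. Efficient cyclic reduction for QBDs with rank structured blocks. arXiv:1601.00861.

[5] D. A. Bini, S. Massei and L. Robol. On the decay of the off-diagonal singular values in cyclic reduction. arXiv:1608.01567.

[6] S. Chandrasekaran, P. Dewilde, M. Gu and N. Somasunderam. On the numerical rank of the off-diagonal blocks of Schur complements of discretized elliptic PDEs. *SIAM J. Matrix Anal. Appl.* 31, 2010.

[7] Y. Colin de Verdière. Réseaux électriques planaires I. *Comment. Math. Helv.* 69, 1994.

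[8] E. B. Curtis, D. Ingerman and J. A. Morrow. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283, 1998.

[9] S. Fomin. Loop-erased walks and total positivity. *Trans. Amer. Math. Soc.* 353, 2001. arXiv:math/0004083.

[10] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[11] D. Kressner, P. Kürschner and S. Massei. Low-rank updates and divide-and-conquer methods for quadratic matrix equations. arXiv:1903.02343.

[12] A. A. Melkman and C. A. Micchelli. Spline spaces are optimal for $L^2$ $n$-width. *Illinois J. Math.* 22, 1978.

[13] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

[14] A. Pinkus. On best rank $n$ matrix approximations. *Linear Algebra Appl.* 437, 2012.

[15] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 2005.
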